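# The capacity headroom that closes the duality gap of nonconcave utility maximization in connectionless communication networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic engineering; Network utility maximization; Nonconcave utility function; Duality gap; Connectionless communication networks

## Abstract

Distributed algorithms for video traffic typically solve a convex relaxation of a nonconcave utility maximization problem, and the network may be unable to deliver the relaxed value. This paper determines, up to an absolute constant, how much spare link capacity removes that gap in the worst case. We assume that forwarding is destination-based and loop-free, that each link serves at most $D$ destinations, and that each route has at most $H$ hops. Utilities are bounded and upper semicontinuous, and fall below their concave envelopes only on intervals of length at most $\Delta$. The required headroom per link is then

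$$\Theta\Big(\Delta\min\big\{D,\ \sqrt{D\ln(1+H/D)}\big\}\Big).$$

It is independent of the number of users, the number of links and the capacities. Moreover, every feasible capacity vector lies within this distance of one with zero duality gap. The upper bound is an existence theorem. We also give a fully distributed rounding algorithm that gives every user its relaxed utility in expectation and changes no link load by more than $D\Delta$.

## 1. Introduction

The quality of a video stream improves in steps as its rate grows, so network utility maximization (NUM) for video is a nonconvex problem. Wang, Ashour, Lagoa, Aybat, and Che (2019) studied it in connectionless networks, where routers distinguish traffic only by destination. They constructed a convex relaxation and a fully distributed algorithm that solves it.

A relaxed solution may leave many users between two quality levels, where the relaxation credits them with utility that they do not receive. Moving all these users to the higher level can overload a link in proportion to its number of users. How much extra capacity, or *headroom*, does the network really need to deliver the relaxed optimum?

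General rounding theorems answer this question in terms of route length or the number of users on a link. They do not use the defining feature of a connectionless network: traffic with a common destination becomes interchangeable once it meets. An increase in one user's rate can then cancel a decrease in another's on the rest of the route.

There are two main contributions. First, for loop-free routing we find the exact order of the worst-case headroom for every $D$ and $H$ (Theorems 1 and 2). The lower bound has only one user per destination. Thus arbitrarily many users per destination, with different step sizes and multipath routes, cost only a constant factor more than one user. Second, we give a rounding algorithm that uses neighbor-to-neighbor messages and per-destination state (Theorem 3). Its headroom $D\Delta$ has the optimal order when $D=O(\ln(1+H))$.

## 2. Related work

Lee, Mazumdar, and Shroff (2005) studied price-based control for sigmoidal utilities, and Fazel and Chiang (2005) used centralized sum-of-squares relaxations. Hande, Zhang, and Chiang (2007) gave conditions under which the standard price algorithm reaches the global optimum, and proposed provisioning capacity to ensure them. Theorem 1(a) bounds the distance from any feasible capacity vector to one with zero duality gap.

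The relaxation of Wang et al. (2019) is convex when its moment order is bounded by a model parameter, whereas its exactness is asserted as that order tends to infinity. A convex relaxation that treats each utility separately cannot be tighter than the concave envelope relaxation studied here.

A second line of work bounds the duality gap through the Shapley–Folkman lemma (Aubin & Ekeland, 1976; Bi & Tang, 2016; Udell & Boyd, 2016). These bounds grow with the number of links.

A third line concerns rounding. With fixed routing fractions, the argument of Beck and Fiala (1981) gives headroom $O(H\Delta)$. The proof of the Komlós conjecture (Guo, Fang, & Lu, 2026; Karingula & Lovett, 2026) improves this to $O(\sqrt H\Delta)$. For $n$ sources with one destination each, one can instead add a rejection arc at every source and round each destination's flow unsplittably. The theorem of Kumar and Swamy (2026) then gives $O(D\Delta\log n)$. Up to a constant, our bound is never larger than these. For $D=\sqrt H$ it is $O(\Delta H^{1/4}\sqrt{\ln H})$, while they are at least of order $\Delta\sqrt H$.

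Our proofs borrow several ideas:

- bitwise rounding (Lovász, Spencer, & Vesztergombi, 1986), differencing (Karmarkar & Karp, 1982), and grouping of demands by size (Skutella, 2002);
- the balancing lemma of Karingula and Lovett (2026), used with Fisher information as in Smirnov and Vershynin (2026);
- the principle that two-sided rounding bounds imply preservation of the objective (Swamy, Traub, Vargas Koch, & Zenklusen, 2025);
- for the algorithm, pivotal sampling (Deville & Tillé, 1998; Srinivasan, 2001) and the restriction of changes to arcs that a single demand can affect, in the spirit of Dinitz, Garg, and Goemans (1999).

The main new ingredient is Lemma 4 in Appendix A. It reorganizes multipath traffic so that each destination makes only a bounded contribution to a link's balancing problem.

## 3. Notation

Let $\mathcal S$ be the set of sources and $\mathcal L$ the set of links. The routing tables define a directed *forwarding graph*. Its vertices are the sources, the destinations, and one *relay* for each pair of a router and a destination that it serves. It has one arc for each pair of a link and a destination routed over that link. The arcs of one destination form its *layer*.

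A *flow* $x$ is a nonnegative vector on the arcs that is conserved at every relay. We identify a path with its incidence vector. Table 1 lists the remaining notation.

**Table 1.** List of notation.

| Notation | Description |
|---|---|
| $\mathcal A$ | Set of arcs |
| $r_s(x)$ | Total rate leaving source $s$ |
| $y_l(x)$ | Load of link $l$, the sum of $x$ over its arcs |
| $c_l$ | Capacity of link $l$ |
| $m_l$ | Number of destinations routed over link $l$ |
| $U_s,\ \hat U_s$ | Utility of source $s$ and its concave envelope |

The linear map $y$ is also applied to vectors that are not flows. Define

$$\gamma(\mu,H)=\sqrt{\mu\ln(1+H/\mu)},\qquad \Gamma=\min\{D,\gamma(D,H)\}.$$

The function $\gamma$ is nondecreasing in both arguments, and

$$\gamma(a\mu,aH)=\sqrt a\,\gamma(\mu,H),\qquad \frac{H}{1+H/\mu}\le\gamma(\mu,H)^2\le H. \tag{1}$$

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

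## 4. Problem statement

We use the fluid model of Wang et al. (2019), under two assumptions.

**Assumption 1.** Each layer is acyclic, and only routers forward traffic. Every path has at most $H$ arcs, and $m_l\le D$ for all $l$.

This says that the routing tables are loop-free. It follows that a path stays in one layer, and that a link has at most one arc in each layer. Routers may have many next hops, sources may have several destinations, and different destinations may use a link in opposite directions.

**Assumption 2.** Each $U_s$ is bounded and upper semicontinuous on an interval $[\xi_s,\zeta_s]\subset[0,\infty)$. Every interval on which $U_s<\hat U_s$ has length at most $\Delta$, where $\Delta>0$.

Call $r$ a *contact rate* if $U_s(r)=\hat U_s(r)$. Any other rate lies strictly between two consecutive contact rates, and $\hat U_s$ is affine between them. For a staircase whose corners lie on a concave curve, $\Delta$ is the largest step width. In general one may take $\Delta=\max_s(\zeta_s-\xi_s)$.

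The NUM problem is

$$V(c)=\max\Big\{\sum_{s}U_s(r_s(x)):\ x\text{ a flow},\ y(x)\le c,\ \xi_s\le r_s(x)\le\zeta_s\Big\}. \tag{2}$$

We call $c$ *feasible* if (2) has a feasible point. Let $\hat V(c)$ be the value of (2) with $\hat U_s$ in place of $U_s$. It is concave and nondecreasing in $c$, and it equals the Lagrangian dual value of (2). Hence $\hat V(c)-V(c)$ is the duality gap.

## 5. Main results

### 5.1. Closing the duality gap

The central result is a Shapley–Folkman theorem for flows, with an error independent of the size of the network.

**Proposition 1.** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $x$ be a flow, and suppose that $0\le a_s\le r_s(x)\le b_s\le a_s+\Delta$ for all $s$. Then there is a flow $x'$, supported within the support of $x$, such that*

$$r_s(x')\in\{a_s,b_s\}\ \text{ for all } s,\qquad \|y(x')-y(x)\|_\infty\le C\Delta\Gamma .$$

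**Proof.** See Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $c$ be feasible, and put $h=C\Delta\Gamma$.*

*(a) There is a feasible $c'$ with $\|c'-c\|_\infty\le h$ and $V(c')=\hat V(c')$.*

*(b) $V(c+2h\mathbf 1)\ge\hat V(c)$.*

*(c) If $\xi_s=0$ and $U_s(0)\ge0$ for all $s$, and $c_{\min}=\min_l c_l\ge 2h$, then $V(c)\ge(1-2h/c_{\min})\hat V(c)$.*

**Proof.** See Appendix B.

### 5.2. Optimality of the headroom

**Theorem 2.** *(a) There is an absolute constant $\theta>0$ such that, for all integers $D,H\ge1$ and all $\Delta>0$, some instance satisfying Assumptions 1 and 2 has $V(c+h\mathbf 1)<\hat V(c)$ whenever $0\le h<\theta\Delta\Gamma$.*

*(b) For every $D$ and $\varepsilon\in(0,1)$, if $H$ is large enough, some such instance has $V(c+h\mathbf 1)<\hat V(c)$ whenever $0\le h<(1-\varepsilon)D\Delta$.*

**Proof.** See Appendix C.

Theorem 1(a) implies Theorem 1(b), so both have the optimal order.

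### 5.3. A fully distributed rounding algorithm

The input is any flow $x$ with rates in $[\xi_s,\zeta_s]$, such as a solution of the relaxation. If $r_s=r_s(x)$ is a contact rate, put $a_s=b_s=r_s$. Otherwise let $a_s<r_s<b_s$ be the adjacent contact rates. Each undecided source holds a *claim* $z_s\le x$, which marks the part of the flow that it may still alter.

**Algorithm 1.**

1. Each source with $a_s<r_s<b_s$ claims the fraction $(r_s-a_s)/r_s$ of the flow on each of its outgoing arcs.
2. Each relay $v$ waits until all its upstream relays have finished. While two claims $z_s,z_{s'}$ enter $v$, it performs the following *shift*.
   - Trace paths $P,P'$ from $v$ back to $s,s'$ in the supports of the two claims.
   - Put $\beta=\min\{b_s-r_s,\ \min_{P'}z_{s'}\}$ and $\alpha=\min\{b_{s'}-r_{s'},\ \min_Pz_s\}$.
   - Take $\delta=\beta$ with probability $\alpha/(\alpha+\beta)$, and $\delta=-\alpha$ otherwise.
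   - Add $\delta P$ to $z_s$ and $x$, and subtract $\delta P'$ from $z_{s'}$ and $x$. A source whose rate reaches an endpoint erases its claim, leaving $x$ unchanged.
3. If one claim still enters $v$, the relay extends it over its outgoing arcs in proportion to $x$. The relay has then finished.
4. Once all relays have finished, each remaining claim is multiplied by $(b_s-a_s)/(r_s-a_s)$ with probability $(r_s-a_s)/(b_s-a_s)$, and by zero otherwise. The flow $x$ changes by the same vector.

A router stores one owner and one claimed amount for each link and destination. A shift needs $O(H)$ messages between neighbors, along $P$ and $P'$. Operations that involve the same claim are executed one at a time.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 makes at most $|\mathcal A|+|\mathcal S|$ shifts and returns a random flow $x'$ with the following properties.*

*(a) $\mathbb E\,U_s(r_s(x'))=\hat U_s(r_s(x))$ for every source $s$.*

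*(b) $|y_l(x')-y_l(x)|\le m_l\Delta$ for every link $l$, with probability one.*

*(c) If each source has one destination and the layers run independently, then for all $h>0$,*

$$\Pr[y_l(x')-y_l(x)\ge h]\le\exp\big(-h^2/(2m_l\Delta^2)\big).$$

**Proof.** See Appendix D.

## 6. Examples

Table 2 lists the three regimes of Theorems 1 and 2.

**Table 2.** Worst-case headroom per link, up to absolute constants.

| Regime | Headroom |
|---|---|
| $D\le\ln(1+H)$ | $\Delta D$ |
| $\ln(1+H)\le D\le H$ | $\Delta\sqrt{D\ln(1+H/D)}$ |
| $D\ge H$ | $\Delta\sqrt H$ |

The network simulated by Wang et al. (2019) has loop-free tables and four destinations. Its staircase utilities have $\Delta=1$ when the upper value is taken at each jump. Starting from a relaxed optimum, Algorithm 1 attains expected utility $\hat V(c)$ and exceeds no capacity by more than four rate units. This remains true however many such users of those destinations are attached to the network.

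## 7. Discussion

In a loop-free connectionless network, the capacity needed to close the duality gap is governed by the number of destinations on a link and by the route length. It stays bounded as the user population grows.

The constant in Proposition 1 is large, and its proof relies on a nonconstructive balancing lemma. Algorithm 1 has square-root behavior on each link with high probability when sources have one destination, but its guarantee for all links at once is linear in $D$. We do not give an efficient or distributed algorithm that attains $O(\Delta\Gamma)$ on all links in every regime.

## Appendix A. Proof of Proposition 1

We first recall one result and derive two balancing tools from it. We then prove the main lemma.

**Lemma 1** (Karingula & Lovett, 2026, Lemma 1.4). *Let $P$ be a finitely supported distribution on $\mathbb R^n$ with mean zero. Suppose that, for each $j$, its total variation distance from its translate by $6v_j$ is at most $1/3$. Then there are signs $\varepsilon_j$ with $\sum_j\varepsilon_jv_j\in\operatorname{conv}(\operatorname{supp}P)$.*

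**Lemma 2.** *Let $A,A'$ be matrices with $n$ columns, of squared norms at most $H_1$ and $H_2$ respectively. Suppose that the rows of $A$ have squared norm at most $\mu$. Then, with $C_0=113$, some $\varepsilon\in\{\pm1\}^n$ satisfies*

$$\|A\varepsilon\|_\infty\le C_0\gamma(\mu,H_1),\qquad\|A'\varepsilon\|_\infty\le C_0\sqrt{H_2}.$$

**Proof.** Stack $A/\sqrt{3H_1}$, $A'/\sqrt{3H_2}$ and $I/\sqrt3$, and delete zero rows. The resulting matrix $M$ has columns of norm at most one. For its rows $M_i$, put $\mu_i=\|M_i\|^2$ and $\beta_i=5\sigma\gamma(\mu_i,1)$, where $\sigma=13$. By (1), it suffices to find a sign vector in the compact convex set

$$\mathcal K=\{x:|\langle M_i,x\rangle|\le\beta_i\text{ for all }i\}.$$

Let $\psi(t)$ equal $1$ for $|t|\le\frac12$, $\sin^2\pi t$ for $\frac12\le|t|\le1$, and $0$ otherwise. It is even and log-concave, with a Lipschitz derivative. For $\phi=-\ln\psi$ we have $\psi\phi''=2\pi^2$ on $\frac12<|t|<1$. Consider the density

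$$p(x)\propto e^{-\|x\|^2/(2\sigma^2)}\prod_i\psi(\langle M_i,x\rangle/\beta_i).$$

Since $\int\partial_j^2p=0$,

$$I_j:=\int_{p>0}\frac{(\partial_jp)^2}{p}=\frac1{\sigma^2}+\sum_i\frac{M_{ij}^2}{\beta_i^2}\,\mathbb E_p\,\phi''\Big(\frac{\langle M_i,x\rangle}{\beta_i}\Big).$$

The density of $t=\langle M_i,x\rangle$ has the form $\psi(t/\beta_i)e^{-t^2/(2\sigma^2\mu_i)}u(t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the even function $u$ is nonincreasing on $t\ge0$. Comparing $t+\beta_i/2$ with $t$ gives

$$\mathbb E_p\phi''\le2\pi^2\,\frac{\int_{\beta_i/2}^{\beta_i}e^{-t^2/(2\sigma^2\mu_i)}u(t)\,dt}{\int_0^{\beta_i/2}e^{-t^2/(2\sigma^2\mu_i)}u(t)\,dt}\le2\pi^2e^{-\beta_i^2/(8\sigma^2\mu_i)}\le\frac{2\pi^2}{1+1/\mu_i}.$$

By (1), $\beta_i^2(1+1/\mu_i)\ge25\sigma^2$, and therefore $I_j\le2/\sigma^2$. By Cauchy–Schwarz, translating $p$ by $6e_j$ changes it in total variation by at most $3\|\partial_jp\|_1\le3\sqrt{I_j}<1/3$.

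Round a sample from $p$ to the nearest point of $q^{-1}\mathbb Z^n$, for a positive integer $q$. This preserves symmetry and commutes with the translations. Lemma 1 with $v_j=e_j$ gives a sign vector within $\ell_\infty$-distance $1/q$ of $\mathcal K$. There are finitely many sign vectors, so letting $q\to\infty$ finishes the proof. ∎

In Lemmas 3 and 4 we write $\gamma=\gamma(D,H)$ and **assume that $\gamma\le D$**. Note that $\gamma>1/2$.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $(X_j,Y_j)$ be finitely many random pairs of vectors, each with finitely many outcomes. Suppose that $X_j$ has entries in $[0,1]$ with sum at most $2H$, and that $\|Y_j\|_2\le1$. Suppose also that every entry of $\sum_j\mathbb EX_j$ is at most $\Lambda D$, where $\Lambda\ge1$. Then one can fix an outcome for each $j$ so that*

$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_\infty\le C_1\sqrt\Lambda\,\gamma,\qquad\Big\|\sum_j(Y_j-\mathbb EY_j)\Big\|_\infty\le C_1 .$$

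**Proof.** For large $J$, make all probabilities multiples of $2^{-J}$ while changing both expected sums by at most $1/2$ in each entry.

For $t=J,\dots,1$, let $M_t$ be the larger of $\Lambda D$ and the largest entry of the current $\sum_j\mathbb EX_j$. For each $j$, an even number of outcomes have a probability that is an odd multiple of $2^{-t}$. Pair these outcomes, and move probability $2^{-t}$ within each pair in a direction given by a sign. All probabilities become multiples of $2^{-t+1}$.

Take the differences of paired outcomes as columns. Their $X$-parts have squared norm at most $4H$, and their $Y$-parts at most $4$. Every paired outcome has probability at least $2^{-t}$, so each $X$-row has squared norm at most $2^tM_t$. With the signs from Lemma 2, the expected $Y$-sum changes by at most $2C_02^{-t}$. The expected $X$-sum changes by at most

$$2^{-t}C_0\gamma(2^tM_t,4H)\le2C_02^{-t/2}\sqrt{M_t/D}\;\gamma\le2C_02^{-t/2}M_t .$$

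The last bound gives $M_t\le2\Lambda D\prod_{i\ge1}(1+2C_02^{-i/2})=O(\Lambda D)$. Summing the middle bound over $t$ completes the proof. ∎

**Lemma 4.** *Let $f$ be a flow in which each source of positive rate has $r_s(f)=\frac34w_s$, with $w_s\in(0.9,1]$. Then there is a flow $f'$, supported within the support of $f$, such that $r_s(f')\in\{0,w_s\}$ for these sources and $\|y(f'-f)\|_\infty=O(\gamma)$.*

**Proof.** Delete the arcs and sources that carry no flow. Put

$$N=200C_1,\qquad\kappa=N+3,\qquad K=50\kappa C_1.$$

Step 1 concentrates some flow on single paths, so that it can later be decreased without becoming negative. Step 2 puts each source on a single path. Step 3 rounds the rates in small groups whose changes almost cancel. Throughout, a weighted path may be split into copies of smaller weight.

*Step 1: concentrating flow between hubs.* Decompose $f$ into source–destination paths $p$ with weights $f_p$, all initially *open*. Visit the relays in topological order. If the open paths through $v$ have total weight at least $2K$, call $v$ a *hub*, and *close* paths at $v$ until exactly weight $K$ remains open. Let $q_v\ge K$ be the weight closed at $v$. The open weight entering $v$ is $q_v+K\le2q_v$. Paths that are never closed at a hub are closed at their destinations.

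Let $p^\circ$ be the part of $p$ before its closing vertex, and put $g=\sum_pf_pp^\circ$. By construction, $g\le2K$ on every arc. For each hub define the averages

$$B_v=\frac1{q_v}\sum_{p\text{ closed at }v}f_p\,p^\circ,\qquad R_v=\frac1{q_v}\sum_{p\text{ closed at }v}f_p\,(p-p^\circ).$$

For a destination $v$, put $B_v=0$. Summing over hubs, we have $f=g+\sum_vq_vR_v$ and $\sum_vq_vB_v\le g$.

Cut each $p^\circ$ at the hubs, and call its first piece $\bar p$. The pieces that start at a hub $v$ have total weight $K$. Let $L_v$ be one of them, drawn in proportion to weight, and let $e(v)$ be its end vertex. Then

$$\sum_pf_p(p^\circ-\bar p)=K\sum_v\mathbb EL_v. \tag{A.1}$$

The number $n_u$ of paths $L_v$ that end at a hub $u$ has mean at most $2q_u/K$. Hence, on every arc,

$$\sum_v\mathbb EL_v\le g/K\le2,\qquad \sum_v\mathbb EB_{e(v)}\le 2g/K\le4.$$

Apply Lemma 3 with $X_v=(y(L_v),y(B_{e(v)}))$ and with $Y_v$ the indicator vector of $e(v)$. This fixes the paths $L_v$ so that $\delta_u=n_u-\mathbb En_u$ satisfies $|\delta_u|\le C_1$, and so that

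$$f^1=f+\kappa\sum_v(L_v-\mathbb EL_v)-\kappa\sum_u\delta_uB_u$$

satisfies $\|y(f^1-f)\|_\infty=O(\gamma)$. The vector $f^1$ is conserved at every relay, because the last term removes the excess $\kappa\delta_u$ created at each hub $u$.

The last term replaces the weight $f_p$ of $p^\circ$ by a weight $f_p^1$. For $p$ closed at a hub $u$, this is $f_p(1-\kappa\delta_u/q_u)$, and otherwise it is $f_p$. Thus $f^1_p/f_p\in[0.98,1.02]$. By (A.1) and $\kappa\le0.98K$,

$$f^1\ge\sum_pf_p^1\,\bar p+\kappa\sum_vL_v+\sum_vq_vR_v. \tag{A.2}$$

Equality holds on the arcs leaving sources.

*Step 2: one path per source.* Start with the paths $\bar p$, with weights $f^1_p$, and visit the hubs in topological order. At hub $v$, group the paths that currently end there into *clusters* of weight exactly $N$. Extend the remaining paths, whose total weight is less than $N$, by $L_v$. Call the final weighted family $\mathcal P$, and use the same symbol for its sum. By (A.2),

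$$f^1=\mathcal P+3\sum_vL_v+\sum_vq_vR_v+f^0,\qquad f^0\ge0.$$

Every path in $\mathcal P$ belongs to a cluster or ends at a destination. Since $\gamma\le D$, the link loads of $\sum_vL_v$ are $O(D)$, and so are those of $\mathcal P$. The weight of $\mathcal P$ ending at a hub $u$ is at most

$$1.02\cdot2q_u+N(2q_u/K+C_1)\le3q_u. \tag{A.3}$$

All paths of a cluster end at the same hub. Therefore any nonnegative reweighting of $\mathcal P$ that preserves the cluster totals again gives a flow.

Color each source red or blue with probability $1/2$. Apply Lemma 3 with $X_s=0$, where $Y_s$ lists the weights of $s$ in the clusters if $s$ is red and is zero otherwise. We obtain a coloring in which each color has weight between $99C_1$ and $101C_1$ in every cluster.

Let $Q_i$ be the weighted average of the blue paths in cluster $i$. For a red source $s$ of current rate $\omega_s\le1$, draw one of its paths $P$ in proportion to weight. If $P$ lies in cluster $i$, put

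$$X_s=\omega_s\,(y(P),y(Q_i)),\qquad Y_s=\omega_se_i .$$

If $P$ ends at a destination, replace $Q_i$ and $e_i$ by zero. The red weight of a cluster is at most twice its blue weight, so $\sum_s\mathbb EX_s$ has entries $O(D)$.

Use Lemma 3 to fix one path for each red source, and move the source's whole rate to that path. The red weight of cluster $i$ changes by some $\delta_i$ with $|\delta_i|\le C_1$. Restore the cluster total by subtracting $\delta_iQ_i$, which multiplies the blue weights in the cluster by a factor in $[0.98,1.02]$. By the two blocks of $X_s$, each of these two operations changes the link loads by $O(\gamma)$.

Each color now has weight between $98C_1$ and $102C_1$ in every cluster, and the loads of $\mathcal P$ are still $O(D)$. Repeat the procedure with the colors exchanged. The red sources are only rescaled, so each keeps a single path. We obtain a flow

$$f^2=\sum_s\rho_sP_s+3\sum_vL_v+\sum_vq_vR_v+f^0,\qquad\|y(f^2-f)\|_\infty=O(\gamma). \tag{A.4}$$

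Each rate has been rescaled at most twice, so $0.6\le\rho_s<w_s$. By (A.3), at most $5q_u$ of the paths $P_s$ end at hub $u$.

Put $O_s=P_s+R_u$ if $P_s$ ends at hub $u$, and $O_s=P_s$ otherwise. Thus $O_s$ is an average of paths from $s$ to a destination.

*Step 3: rounding the rates.* The *routes* are the paths $P_s$, with weights $\rho_s$, and five copies of each $L_v$, with weight $0.6$ each. All routes start *live*. Visit the relays in topological order. If at least five live routes leave $v$, including those that start there, call $v$ a *junction*. Keep exactly five of these routes live, and declare the others dead from $v$ onward. Every hub is a junction.

Cut the live parts of the routes at the junctions into *segments*. Each segment ends at a junction or a destination, and each arc lies in at most five segments. One segment leaves each source. Five leave each junction, and we call them its *lanes* $1,\dots,5$.

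Choose an integer $k_0$ with $2^{10}(1+H/D)\le2^{k_0}<2^{11}(1+H/D)$, and put $\eta=2^{-k_0}$. Choose $J$ with $2^{-J}\le\min\{\eta,1/|\mathcal S|\}$. For each $s$, subtract at most $2^{-J}O_s$ from the flow so that the rate of $s$ becomes a multiple of $2^{-J}w_s$. This changes each load by at most one. Then perform the following round for $t=J,\dots,1$.

A *token* is a set of sources with signs $\chi_s$ and value $\nu=\sum\chi_sw_s\ge0$. It has class $k$ if $2^{-k-1}<\nu\le2^{-k}$. Each source whose rate is an odd multiple of $2^{-t}w_s$ sends a singleton token, of class $0$, along its segment. Process the junctions in topological order with these rules:

- While two tokens of the same class are present, replace them by their union, reversing the signs in the one of smaller value. The new value is the difference, so it is zero or has a higher class.
- A token of value at most $\eta$ stops at once and takes no further part.
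- At most one token of each class $k<k_0$ remains. It leaves on lane $\min\{t+k,5\}$.

A token is *final* if it stops or reaches a destination. By induction, a token of class $k$ has at most $2^k$ members, and a final token has at most $2^{k_0}$.

For a member $s$ of a final token $\tau$, let $W_s$ be the path that $s$ has traveled. If $\tau$ reached a destination, put $F_\tau=\sum_{s\in\tau}\chi_sw_sW_s$ and $T_\tau=0$. If it stopped with value $\nu$, choose a member $s_0$ and put

$$F_\tau=\sum_{s\in\tau}\chi_sw_sW_s-\nu W_{s_0},\qquad T_\tau=\nu O_{s_0}.$$

In both cases, $F_\tau+T_\tau$ is conserved at every relay and has rate $\chi_sw_s$ at each member $s$.

Consider a token of class $k$ that travels on a lane. On that lane, its members contribute at most $2^{-k}+\eta$ in absolute value to the vector $F_\tau$ of their final token. The contributions on a lane therefore total at most $2+k_0\eta\le3$, and those on a source's segment total at most $1+\eta$. Hence $\sum_\tau|F_\tau|\le15$ on every arc.

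Each $F_\tau$ lies in one layer and uses at most $2^{k_0}H$ arcs. So the matrix with columns $y(F_\tau)$ has squared row norms at most $225D$ and squared column norms at most $225\cdot2^{k_0}H$. Also $\|y(T_\tau)\|_2^2\le\eta^2H\le\gamma^2$ by (1). Lemma 2 gives signs with

$$\Big\|y\Big(\sum_\tau\varepsilon_\tau(F_\tau+T_\tau)\Big)\Big\|_\infty\le15C_0\gamma(D,2^{k_0}H)+C_0\gamma=O(\gamma).$$

Here we used $\ln(1+2^{11}z(1+z))\le2^{12}\ln(1+z)$ with $z=H/D$.

Add $2^{-t}\sum_\tau\varepsilon_\tau(F_\tau+T_\tau)$ to the current vector. Every rate becomes a multiple of $2^{-t+1}w_s$ in $[0,w_s]$. After round $1$ we have a conserved vector $f'$ with rates in $\{0,w_s\}$ and $\|y(f'-f)\|_\infty=O(\gamma)$.

It remains to show that $f'\ge0$. Charge each change to the term of (A.4) along which it was made. Over the initial subtraction and all rounds, the coefficients of a given $O_s$ total at most $2\eta$ in absolute value. There are four cases.

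- On the first segment of $P_s$, the terms $-\nu W_s$ and $\nu O_s$ cancel. The final weight equals the final rate of $s$, which is nonnegative.
- On lane $i$, the sum of $2^{-t-k}$ over the pairs $(t,k)$ assigned to it is at most $i2^{-i}$ if $i\le4$, and at most $\sum_{j\ge5}j2^{-j}=3/8$ if $i=5$. The total decrease is thus at most $\frac12+(k_0+2)\eta<0.6$.
- On the dead part of a route, the decrease is at most $2\eta<0.6$.
- The coefficient $q_u$ of $R_u$ decreases by at most $5q_u\cdot2\eta<q_u$.

Every term stays nonnegative, and only arcs of $f$ have been used. ∎

**Proof of Proposition 1.** If $\gamma(D,H)>D$, run Algorithm 1 with the given $a_s,b_s$. Appendix D, which does not depend on this appendix, gives the bound $D\Delta$. We may therefore assume that $\gamma\le D$.

Split $[a_s,b_s]$ at three quarters of its length, and split the resulting intervals recursively in the same way. The intervals at depth $t$ have length at most $(3/4)^t\Delta$. Call their endpoints the depth-$t$ grid. For large $J$, scale down the paths of each source so that its rate lies on its depth-$J$ grid, changing each load by at most $\Delta$.

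For $t=J-1,\dots,0$, every rate is on the depth-$(t+1)$ grid. A rate that is not on the depth-$t$ grid equals $\alpha_s+\frac34w_s$ for a depth-$t$ interval $[\alpha_s,\alpha_s+w_s]$ with $\alpha_s\ge0$. Group such sources by the integer $k\ge0$ for which

$$0.9^{k+1}<\frac{w_s}{(3/4)^t\Delta}\le0.9^k.$$

For each group, use a path decomposition to extract a subflow with rates $\frac34w_s$. Replace it by the flow given by a scaled application of Lemma 4. All rates are now on the depth-$t$ grid, and the support has not grown.

At the end all rates are in $\{a_s,b_s\}$. The total change in any load is at most

$$\Delta+O(\gamma)\Delta\sum_{t,k\ge0}(3/4)^t\,0.9^k=O(\Delta\gamma).\qquad∎$$

## Appendix B. Proof of Theorem 1

Write $\Phi(x)=\sum_s\hat U_s(r_s(x))$, and let $x$ attain $\hat V(c)$. Choose $a_s,b_s$ as in Section 5.3, and let $x'$ be given by Proposition 1. Put $d=y(x')-y(x)$ and $c'=c+d$. The flow $x'$ is feasible for $c'$ and has only contact rates, so $V(c')\ge\Phi(x')$.

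For small $\varepsilon>0$, the vector $x^\varepsilon=x-\varepsilon(x'-x)$ is a flow, because the support of $x'$ lies in that of $x$. Its rates lie in $[a_s,b_s]$, and its loads are at most $c-\varepsilon d$. Since $\hat U_s$ is affine on $[a_s,b_s]$,

$$\Phi(x^\varepsilon)=(1+\varepsilon)\Phi(x)-\varepsilon\Phi(x').$$

Concavity of $\hat V$ gives

$$(1+\varepsilon)\Phi(x)\ge\hat V(c-\varepsilon d)+\varepsilon\hat V(c')\ge\Phi(x^\varepsilon)+\varepsilon\hat V(c').$$

Hence $\hat V(c')\le\Phi(x')\le V(c')$, which proves (a).

For (b), apply (a) at $c+h\mathbf 1$. The resulting $c'$ satisfies $c\le c'\le c+2h\mathbf 1$, so

$$V(c+2h\mathbf 1)\ge V(c')=\hat V(c')\ge\hat V(c).$$

For (c), put $\lambda=1-2h/c_{\min}$, so that $\lambda c+2h\mathbf 1\le c$. Part (b), concavity and $\hat V(0)\ge0$ give $V(c)\ge\hat V(\lambda c)\ge\lambda\hat V(c)$. ∎

## Appendix C. Proof of Theorem 2

Given sets $S_1,\dots,S_k\subset\{1,\dots,n\}$ of size at most $D$, build a network with one *shared link* for each set. Source $j$ has its own destination and a single route. The route visits the shared links $i$ with $j\in S_i$ in increasing order, joined by connecting links of capacity $n\Delta$. Routes have at most $2k+1$ hops, and each link serves at most $D$ destinations.

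Every source has rates in $[0,\Delta]$, with utility $1$ at rate $\Delta$ and $0$ below it. Its concave envelope is $r/\Delta$.

(a) If $\min\{D,H\}$ is bounded by an absolute constant, so is $\Gamma$. One source on one link of capacity $\Delta/2$ then suffices. Otherwise we adapt the standard random-set lower bound for discrepancy. Let $k=\lfloor(H-1)/2\rfloor$, let $n$ be the largest even integer not exceeding $\min\{D,k/30\}$, and put

$$t=\Big\lfloor\min\Big\{\frac n8,\ \frac14\sqrt{n\ln\frac{k}{15n}}\Big\}\Big\rfloor .$$

If $D\le k/30$, then $n=\Theta(D)$ and $\ln(k/(15n))=\Omega(\ln(1+H/D))$. If $D>k/30$, then $n=\Theta(H)$ and $t=\Omega(\sqrt H)$. In both cases $t=\Omega(\Gamma)$.

Choose the sets $S_i$ independently and uniformly. For a fixed $X\subset\{1,\dots,n\}$, the variable $Z_i=|X\cap S_i|+|X^c\setminus S_i|$ is binomial with parameters $n$ and $1/2$. For even $n$ and integer $0\le t\le n/8$, such a variable satisfies

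$$\Pr[Z_i\ge n/2+t]\ge\tfrac1{15}e^{-16t^2/n}$$

(Matoušek & Vondrák, 2008, Section 7.3). By the choice of $t$, this is at least $n/k$. Since $2^n(1-n/k)^k<1$, we can fix the sets so that every $X$ has an index $i$ with $Z_i\ge n/2+t$.

Put $c_i=\Delta|S_i|/2$. The rates $\Delta/2$ are feasible, so $\hat V(c)\ge n/2$. An allocation with true utility at least $n/2$ serves a set $X$ with $|X|\ge n/2$ at full rate. For the corresponding index $i$,

$$|X\cap S_i|-\tfrac12|S_i|=\tfrac12(Z_i-|X^c|)\ge t/2 .$$

The allocation therefore needs headroom at least $\Delta t/2$.

(b) Take $n\ge D/\varepsilon$ and use all subsets of size $D$, giving each shared link capacity $\varepsilon D\Delta$. Then $\hat V(c)\ge\varepsilon n\ge D$. Reaching this utility requires $D$ sources at full rate, and their shared link is overloaded by $(1-\varepsilon)D\Delta$. ∎

## Appendix D. Proof of Theorem 3

The following invariants hold for any endpoints with $0\le a_s\le r_s(x)\le b_s\le a_s+\Delta$.

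1. The vector $x$ is a flow with $r_s(x)\in[a_s,b_s]$, and its support never grows.
2. Each claim satisfies $0\le z_s\le x$. It sends $r_s-a_s$ out of $s$, is conserved at finished relays, and vanishes on arcs leaving unfinished relays.
3. Each arc is claimed by at most one source during the whole run.

They hold after step 1. By invariant 2, the paths required in a shift exist. A shift preserves the inflow at $v$, and it preserves $x-z_s$ on every arc claimed by $s$, and likewise for $s'$. The choice of $\alpha$ and $\beta$ keeps the claims nonnegative and the rates in range. Step 3 is possible because the entering claim is at most the inflow of $v$, which equals its outflow. The arcs leaving a relay are assigned only in that step, and to one source, which gives invariant 3. In step 4 each claim is itself a flow, so rescaling it preserves conservation and puts the rate at an endpoint.

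Each shift permanently removes an arc from a claim or brings a source to an endpoint. There are thus at most $|\mathcal A|+|\mathcal S|$ shifts.

A claim decomposes into paths of total weight at most $\Delta$, so its value on any arc stays in $[0,\Delta]$. The flow on an arc changes only while its single owner claims it, and then by the same amount as the claim. Hence $|x'_e-x_e|\le\Delta$ on every arc $e$, which proves (b).

Every change of $x$ has conditional mean zero, and the number of changes is bounded, so $\mathbb Ex'=x$. With the endpoints of Section 5.3, the final rates are contact rates and $\hat U_s$ is affine on $[a_s,b_s]$. This proves (a).

Under the hypothesis of (c), $y_l(x')-y_l(x)$ is a sum of $m_l$ independent variables with mean zero and values in $[-\Delta,\Delta]$. Hoeffding's inequality gives (c). ∎
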